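# Optimal Rates for Multiple-Source Adaptation without Densities, for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard solution to multiple-source adaptation weights each source predictor by the density of its domain. We determine, for every binary class of finite VC dimension, what can be achieved without these densities. Each of $p$ overlapping sources holds $n$ noiseless examples and publishes one summary of size $o(n)$. We prove that, for large $n$, the optimal loss on the worst target mixture is $\Theta(1/(n\,p^{1/s}))$, where $s$ is an integer given by a combinatorial property of the class. Every integer occurs. The pooled-data rate, $s=1$, holds exactly for the classes that exclude large grids, and polylogarithmic summaries then suffice. Halfplanes have $s=2$, and for halfspaces $s$ is linear in the dimension. For identical sources, we also give an amplification algorithm showing that the exponent remains the reciprocal of an integer under smaller budgets.

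## 1 Introduction

The data for a prediction task are often held by several parties, such as hospitals or speech providers, who can release a model or a summary but not their data sets. Multiple-source adaptation (MSA) asks how to turn these releases into one predictor that is accurate on every mixture of the source domains.

Mansour et al. (2008, 2009) showed that a distribution-weighted combination retains the accuracy of the source predictors. Hoffman et al. (2018) extended this to the stochastic scenario and the cross-entropy loss. In their experiments, the combination was about as accurate as a network trained on the pooled data. Later solutions replace the densities by a learned domain classifier (Cortes et al., 2021) or router (Dann et al., 2025).

These guarantees match what one source achieves alone, whereas pooling $p$ overlapping sources can divide the loss by $p$. With known densities this gap is easy to close (Proposition 1). But densities can be much harder to learn and to transmit than classifiers. How much of the benefit of pooling survives without them?

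Related questions have been studied in distributed learning. Balcan et al. (2012) learn any VC class with little communication over several rounds, and intersection-closed classes in one round. Daumé et al. (2012) prove a one-way lower bound for halfplanes when the data are split adversarially. We measure summaries in examples and bits, as in Kane et al. (2019). For one-round convex estimation in dimension $d$ with $B$-bit messages, Salehkaleybar et al. (2021) find a worst-case term $n^{-1/2}(pB)^{-1/d}$. It ceases to matter once $B$ is a large enough power of $p$, while our obstruction persists for all sublinear summaries. Our combinatorial notions build on star sets (Hanneke and Yang, 2015) and on obstructions to learning from positive examples (Natarajan, 1987; Mansouri and Ben-David, 2025).

We answer the question for each hypothesis class, for the zero-one loss in the deterministic scenario. We define an integer index $s$ and prove that $p$ sources reduce the loss by a factor of order exactly $p^{1/s}$ (Theorem 2). We characterize the classes for which densities are dispensable (Theorem 4). We also show that a protocol which beats the exponent $1/(s+1)$ by a fixed constant, for a single number of sources, can be amplified to exponent $1/s$ (Theorem 5).

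## 2 Problem setup

Let $\mathcal X$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d<\infty$ and at least three elements. Source $k\in[p]$ holds $n$ independent points from a distribution $\mathcal D_k$, labeled by a common $f\in\mathcal H$. The loss is $\mathcal L(\mathcal D,h)=\mathcal D(h\ne f)$. The target is an unknown mixture $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$.

In a *protocol of size $b$*, each source publishes a set of at most $b$ of its examples and at most $b$ bits. Sources may use private randomness and do not interact. The learner then outputs a classifier $h$, not necessarily in $\mathcal H$. We may assume that all sources use the same encoder, since concatenating $p$ encoders changes the size by a factor depending only on $p$.

As a benchmark, suppose that the learner knows the densities. It can then form the distribution-weighted combination $h_{\rm DW}=\sum_k\mathcal D_kh_k/\sum_k\mathcal D_k$ of the source predictors. The argument of Liu et al. (2002) for positive and unlabeled data gives the following.

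**Proposition 1.** *Let $p\ge2$ and $\overline{\mathcal D}=\frac1p\sum_k\mathcal D_k$. With known densities, a protocol of size polylogarithmic in $n$ achieves $\mathbb E\,\mathcal L(\overline{\mathcal D},h)=O(d\log p/(np))$ for large $n$.*

From now on the densities are unknown. The sources are *$\rho$-close* if $\mathcal D_j\le\rho\,\mathcal D_k$ for all $j,k$, that is, if their Rényi divergences of order $\infty$ are at most $\log\rho$. For a protocol $\Pi$, let $\epsilon_\rho(\Pi)$ be the supremum of $\mathbb E\max_\lambda\mathcal L(\mathcal D_\lambda,h)$ over $f\in\mathcal H$ and $\rho$-close sources. Define
$$c_\rho(p)=\inf\ \limsup_{n\to\infty}\ n\,\epsilon_\rho(\Pi_n),$$
where the infimum is over sequences of protocols of size $o(n)$. Using one source gives $c_\rho(p)=O(\rho d)$. Pooling would give $O(\rho d/p)$.

## 3 Theoretical analysis

### 3.1 The index of a class

For an example $z=(x,y)$, write $\bar z=(x,1-y)$. A collection of examples is *realizable* if some hypothesis agrees with all of them. A set $Z$ is a *star over* a multiset $B$ if $B\cup Z$ is realizable and remains so when any one $z\in Z$ is replaced by $\bar z$.

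An *$(r,N,\delta)$-detector* is a map $\varphi$ that takes a multiset $S$ of $N$ examples and a set $A$ of $r$ examples. It returns a set $\varphi(S,A)$ of examples accounting for at most $\delta N$ entries of $S$. It *catches* $(B,Z)$ if
$$\bar z\in\varphi(B+\bar z,\,A)\quad\text{for some } z\in Z\text{ and some } A\subseteq Z\setminus\{z\},\ |A|=r.$$

**Definition.** $\mathcal H$ is *$r$-transparent* if there is a $T$ with the following property. For every $\delta>0$, there are $N$ and an $(r,N,\delta)$-detector that catches every $(B,Z)$ in which $|B|=N-1$ and $Z$ is a star of size $T$ over $B$. The *index* is
$$s(\mathcal H)=1+\min\{r\ge0:\mathcal H\text{ is $r$-transparent}\}.$$

Thus $s-1$ is the number of star examples needed to locate a flipped one in a large background. For instance, take the lines in the plane with one point removed. Two positive examples reveal which negative example lies on the line, but one does not. This class has index $3$.

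**Theorem 2.** *Let $s=s(\mathcal H)$. There is a constant $C_{\mathcal H}$ such that, for all $p\ge1$ and $\rho\ge1$,*
$$\frac{1}{100\,p^{1/s}}\ \le\ c_\rho(p)\ \le\ \frac{C_{\mathcal H}\,\rho}{p^{1/s}}.$$

The proof is in Appendices B and C. The lower bound holds already for identical sources. In particular, no class has a rate such as $1/(np^{2/3})$ or $\log p/(np)$.

**Proposition 3.**

1. *$s(\mathcal H)\le d$, and every positive integer is the index of some class.*
2. *Halfspaces on $\mathbb Q^\ell$, $\ell\ge2$, satisfy $\lfloor(\ell+4)/3\rfloor\le s\le\lfloor \ell/2\rfloor+2$.*
3. *Halfplanes have index $2$.*

### 3.2 When densities are dispensable

An *$m$-grid* consists of disjoint sets $V_1,\dots,V_m$ of $m$ points each and a labeling $y$ of their union. We require that, for each $i$ and $v\in V_i$, some hypothesis differs from $y$ on the union exactly at $V_i\setminus\{v\}$.

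**Theorem 4.** *The following are equivalent.*

1. *$s(\mathcal H)=1$.*
2. *For some $m$, $\mathcal H$ has no $m$-grid.*
3. *For every $p$ and large $n$, protocols of size polylogarithmic in $n$ achieve $\epsilon_\rho\le C_{\mathcal H}\,\rho/(np)$.*

So either very short summaries match pooled training, or no sublinear summaries gain more than a factor of order $\sqrt p$.

### 3.3 Smaller summaries

Fix a nondecreasing budget $\beta(n)\ge1$. Define $c^\beta(p)$ like $c_1(p)$, using protocols of size at most $\beta(n)(\log n)^{O(1)}$.

**Theorem 5 (Amplification).** *Let $s,p_0\ge1$ be integers. If*
$$c^\beta(p_0)<\frac{s+1}{4000\,p_0^{1/(s+1)}},$$
*then $c^\beta(p)=O(p^{-1/s}\log^4p)$, with a constant depending only on $d$, $s$ and $p_0$.*

**Corollary 6.** *For every $\mathcal H$ and $\beta$, there is an integer $s=O(d)$ such that, for all $p\ge2$,*
$$\frac{s}{4000\,p^{1/s}}\le c^\beta(p)\le O\!\left(\frac{\log^4p}{p^{1/s}}\right).$$

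*Proof.* Take the least $s$ for which the hypothesis of Theorem 5 holds for some $p_0$. Since $c^\beta(1)=O(d)$ by Lemma 8, it exists and is $O(d)$. For $s\ge2$, the lower bound is the failure of the hypothesis at $s-1$. For $s=1$, it is the first bound of Appendix C. ∎

## 4 Algorithms

For a finite measure $\mu$, let $\mathrm{Poi}(\mu)$ be the sample with independent $\mathrm{Poisson}(\mu(x))$ numbers of copies of each $(x,f(x))$. The *base learner* (Lemma 8) has expected loss $O(d/n)$ and an output of polylogarithmic size.

### 4.1 Combination rule

Using part of its data, source $k$ publishes some examples and a description of a set of *endorsed* examples. This set contains at least one label for every point. The source then takes an independent sample $S_k\sim\mathrm{Poi}(\mu_k)$, where $\mu_k=\frac n8\mathcal D_k$. It *reports* each entry $z$ of $S_k$ for which it endorses $\bar z$.

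Fix $G\le p/2$. An example is *popular* if at least $G$ sources endorse it. A point is *forced* if all hypotheses consistent with the published examples agree on it. Let $g$ be the base learner's output on all reports. At $x$, the learner predicts:

1. the forced label, if $x$ is forced;
2. otherwise $g(x)$, if both labels are popular;
3. otherwise the unique popular label.

### 4.2 Endorsements

**Index $s\ge2$.** Let $r=s-1$ and $G=p^{1/s}$. Take detectors $\varphi$ witnessing transparency, with $\delta\to0$ so slowly that $N=o(n)$. From independent parts of its data, source $k$ publishes:

- a base predictor $h_k$;
- a sample $B_k$ of size $N-1$;
- the set $A_k$ of mistakes of $h_k$ on a sample $S_k'\sim\mathrm{Poi}(\mu_k)$.

It endorses $z$ if $h_k$ agrees with $z$, or if $\bar z\in\varphi(B_k+\bar z,A)$ for some $r$-subset $A$ of $A_k$.

**No $m$-grid.** We may take $m\ge2$. Let $\alpha=m^{-4}$ and $G=p/3$. For a mixture $w$ of hypotheses, let $w(z)$ be the weight of those agreeing with $z$. Source $k$ applies Lemma 7 to a training sample, with the mixtures $w_B$ of Lemma 10 and accuracy $\alpha/4$. It publishes the resulting $B_{k,1},\dots,B_{k,J}$, and endorses $z$ if $\frac1J\sum_iw_{B_{k,i}}(z)\ge\alpha/2$.

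### 4.3 Amplification

The learner simulates a given protocol $\Pi$ on a distribution that magnifies its current errors, by selecting sources that happened to see several of them. Let $\Pi$ use $p_0$ sources with $n$ examples each. Set
$$\omega_0=\frac{s+1}{40\,p_0^{1/(s+1)}},\quad \gamma=\frac1{500sp_0},\quad L=\Big\lfloor\frac{p}{6p_0K^2}\Big\rfloor,\quad \omega=(K/L)^{1/s},$$
where $K=\Theta(\log p)$ is odd, with a sufficiently large constant.

The *thinned encoder* keeps each entry of a sample $S$ with probability $1/2$, and applies the encoder of $\Pi$ to $n$ random kept entries. Let $M(S)$ be the law of its message. An entry $z$ is *influential* if $\mathrm{TV}(M(S),M(S-z))>\gamma$.

Each source now holds $20n$ examples from $\mathcal D$. It trains a base predictor and takes an independent $S\sim\mathrm{Poi}(\mu)$, where $\mu=4n\mathcal D$. It publishes the predictor and a message drawn from $M(S)$. It also reports every entry that is influential or is a mistake of its predictor.

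The learner uses fresh sources for every operation below.

1. Let $h_0$ be the majority of $K$ source predictors. Let $R$ be the set of points at which each label gets at least $2\gamma K$ votes.
2. Perform $K$ rounds. In each, let $E=\{x\notin R:h_0(x)\ne f(x)\}$. For a source, let $Y_j'$ count the ordered $j$-tuples of distinct entries that lie in $E$ and are mistakes of its predictor. The learner can compute $Y'_j$ from the reports.
   - Skip the round if the sum of $Y_1'$ over $L$ sources is below $2L\omega$.
   - Otherwise run $\Pi$ $K$ times. To obtain each input message, draw $j\sim\mathrm{Poisson}(\omega_0)$ and select one of $L$ sources with probability proportional to $Y_j'$. Select the first if $j>s$ or all weights vanish.
   - Let $\hat h$ be the majority of the $K$ outputs, and add $\{\hat h\ne h_0\}$ to $R$.
3. From each remaining source, take one uniformly random reported entry in $R$, if there is one. Train the base learner $g$ on these entries. Output $g$ on $R$ and $h_0$ elsewhere.

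## 5 Conclusion

Without densities, the value of additional sources is governed by one integer attached to the hypothesis class. Our results are asymptotic in $n$ and assume noiseless binary labels. They leave open the exact index of halfspaces in higher dimensions, and a combinatorial description of the integer in Corollary 6.

## A Preliminary results

We use Mecke's formula. For $S\sim\mathrm{Poi}(\mu)$,
$$\mathbb E\sum_{(x_1,\dots,x_j)}\psi(x_1,\dots,x_j,S)=\sum_{x_1,\dots,x_j\in\mathcal X}\prod_i\mu(x_i)\ \mathbb E\,\psi(x_1,\dots,x_j,S+x_1+\dots+x_j),$$
where the left sum is over ordered tuples of distinct entries of $S$.

Let $\mathcal W_B$ be the pointwise closed convex hull of the hypotheses consistent with $B$. The next lemma is compression by boosting (Freund, 1995).

**Lemma 7.** *Fix $\alpha>0$ and a choice of $w_B\in\mathcal W_B$ for each realizable $B$. Every realizable sample $S$ of size $n\ge2$ has $J=O_\alpha(\log n)$ subsamples $B_i$, each of size $O_\alpha(d)$, such that $\frac1J\sum_iw_{B_i}(\bar z)\le\alpha$ for all $z\in S$.*

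*Proof.* For any distribution on $S$, the $\epsilon$-net theorem gives a subsample $B$ for which $w_B(\bar z)$ has mean at most $\alpha/2$. By the minimax theorem, some distribution over subsamples achieves this mean at every $z$. Draw $J$ subsamples from it and apply Hoeffding's inequality. ∎

**Lemma 8.** *Some learner has expected loss $O(d/(n+1))$ from $n$ examples, with an output described by polylogarithmically many examples and bits. On $\mathrm{Poi}(\nu)$, its output $g$ satisfies $\mathbb E\,\nu(g\ne f)=O(d)$.*

*Proof.* We follow the moment argument of Aden-Ali et al. (2024). Apply Lemma 7 with $\alpha=1/4$ to each fifth of the sample, round the five mixtures, and take their majority.

Let $\pi(x)$ be the probability that one rounded mixture errs at $x$, and let $Q=\{\pi\ge t\}$. The margin bound of Koltchinskii and Panchenko (2002) states that mixtures giving weight at least $3/4$ to each of $j$ i.i.d. examples have, after rounding, expected worst-case loss $O(\sqrt{d/(j+1)})$. Applying it to the examples falling in $Q$ gives $t=O(\sqrt{d/(n\mathcal D(Q))})$. Hence $\mathcal D(\pi\ge t)=O(d/(nt^2))$. The majority has expected loss at most $10\,\mathbb E_{\mathcal D}\pi^3=O(d/n)$.

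The last assertion follows from $\mathbb E[1/(1+\mathrm{Poisson}(u))]\le1/u$. ∎

The next lemma is the usual information argument for hide-and-seek problems (Shamir, 2014).

**Lemma 9.** *Let $\xi_1,\dots,\xi_N$ be independent, with $\Pr(\xi_i=0)\ge1/2$. Let $M$ be a randomized function of them taking at most $e^{v}$ values. At most $v/\gamma^2$ indices $i$ satisfy $\mathrm{TV}(\mathrm{law}(M\mid\xi_i=0),\mathrm{law}(M))>\gamma$.*

*Proof.* Independence gives $\sum_iI(\xi_i;M)\le v$. By Pinsker's inequality, each such index contributes more than $\gamma^2$. ∎

**Conventions.** A protocol for $n$ examples can be run on Poisson samples of mean size at least $2n$, by selecting $n$ random entries. A source with too few entries sends an empty message, which happens with probability at most $e^{-n/4}$.

In our constructions, the bounds on sample and message sizes need only hold with probability $1-o(1)$. Each source also publishes a base predictor trained on reserved data. If any source signals an overflow, the learner outputs the first of these predictors. This adds $o(1/n)$ to the loss. The same predictor handles bounded $p$, so we assume $p$ is large in the upper bounds.

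**Proof of Proposition 1.** Source $k$ publishes a base predictor $h_k$ and its mistakes on an independent $\mathrm{Poi}(\frac n8\mathcal D_k)$ sample. Among the hypotheses consistent with these reports, choose $h$ minimizing
$$\mathbb E_{\overline{\mathcal D}}|h-h_{\rm DW}|=\tfrac1p\textstyle\sum_k\mathcal D_k(h\ne h_k)$$
to within $1/(np)$. Comparison with $f$ gives
$$\textstyle\sum_k\mathcal D_k(h\ne f=h_k)\le\sum_k\mathcal D_k(h=h_k\ne f)+1/n.$$
Given the predictors, the reports form a Poisson sample, and their expected number is $O(dp)$. The last sum is $8/n$ times the error of $h$ under the intensity of that sample. By the VC bound for consistent hypotheses, its expectation is $O(d\log p/n)$. ∎

## B Upper bounds

Let $\mu=\min_k\mu_k$. Every mixture satisfies $\mathcal D_\lambda\le8\rho\mu/n$. It therefore suffices to prove $\mathbb E\,\mu(h\ne f)=O(1/G)$, with constants depending on $\mathcal H$.

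Given the endorsements, the reports form a Poisson sample. Its intensity is at least $G\mu$ wherever the wrong label is popular. By Lemma 8, step 2 of the combination rule contributes $O(d/G)$. Step 1 never errs. It remains to bound the expected measure of the unforced points whose true label is unpopular.

### B.1 Index at least two

Let $T$ be as in the definition of transparency. We may assume $T>r$.

**Size.** We have $\mathbb E|A_k|=O(d)$. For fixed $A$ and a fresh example $z$ from source $k$, exchangeability gives $\Pr(z\in\varphi(B_k+z,A))\le\delta$. By Markov's inequality, the summaries have size $o(n)$ with probability $1-o(1)$.

**Points that are often endorsed.** Condition on $B_1,\dots,B_p$. Let $a(x)$ be the probability that source $k$ endorses $(x,f(x))$, averaged over $k$. Let $\pi(x)$ be the probability that $h_k$ errs at $x$, averaged likewise. Then $\pi\ge1-a$ and $\sum_x\mu(x)\pi(x)=O(d)$. Put $E=\{a\le4G/p\}$, so that $\mu(E)=O(d)$.

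If the true label of $x$ is unpopular, at least $p/2$ predictors err there. For $x\notin E$, the probability of unpopularity is thus at most
$$\frac2p\sum_k\Pr(h_k\text{ errs at }x)\,\Pr(\text{fewer than $G$ other sources endorse }(x,f(x)))\le\frac{4\pi(x)}G,$$
by Chebyshev's inequality. These points contribute $O(d/G)$.

**Claim.** *There is a constant $C_1$ with the following property. Let $F\subseteq E$ satisfy $\mu(F)\ge\omega:=C_1/G$, and let $z_1,\dots,z_T$ be i.i.d. examples from $P=\mu|_F/\mu(F)$. Then $z_1,\dots,z_{T-1}$ and the $B_k$ force the label of $z_T$ with probability at least $1/(2T)$.*

*Proof.* If no $z_i$ is forced by the others and the $B_k$, then the $z_i$ are distinct and form a star over each $B_k$. By symmetry, it suffices to show that this has probability at most $1/2$.

Suppose otherwise. Every such star is caught. So for each $k$, with probability at least $1/(2T^{r+1})$, the examples $z_1,\dots,z_r$ are distinct and
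$$\bar z_{r+1}\in\varphi(B_k+\bar z_{r+1},\{z_1,\dots,z_r\}).$$
On average over $k$, an independent copy of $h_k$ agrees with one of $z_1,\dots,z_r$ with probability at most $4rG/p\le1/(4T^{r+1})$.

Since $\mu_k\ge\omega P$, the sample $S_k'$ contains a $\mathrm{Poi}(\omega P)$ sample. For $\omega\le1$, that sample has at least $r$ entries with probability at least $\omega^r/(e\,r!)$. Using its first $r$ entries as $z_1,\dots,z_r$ gives
$$\mathbb E_P\,a\ge\frac{\omega^r}{4e\,r!\,T^{r+1}}.$$
For large $C_1$ this exceeds $4G^{-r}=4G/p$, contradicting $F\subseteq E$. ∎

**The remaining points.** Now condition on all endorsements. Let $\widehat E\subseteq E$ consist of the points whose true label is unpopular. The reports contain a $\mathrm{Poi}(\frac p2\mu|_{\widehat E})$ sample. Split it into $J=\lceil4T\log G\rceil$ independent batches.

Let $F$ be the part of $\widehat E$ not forced by the $B_k$ and the earlier batches. Suppose $\mu(F)\ge\omega$. Since $p\omega/J\to\infty$, the next batch has at least $T-1$ entries in $F$ with probability at least $1/2$. By the claim, it forces an expected fraction at least $1/(4T)$ of $F$.

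The expected final measure is therefore at most $\omega+\mu(E)e^{-J/(4T)}=O(1/G)$. This proves the upper bound of Theorem 2 for $s\ge2$. ∎

### B.2 Classes without large grids

**Lemma 10.** *Suppose $\mathcal H$ has no $m$-grid, where $m\ge2$. For each realizable $B$, there is $w_B\in\mathcal W_B$ such that every star over $B$ has fewer than $m$ elements with $w_B(z)<m^{-4}$.*

*Proof.* For each star $Z$ of size $m$ over $B$, fix $m$ witnesses: hypotheses consistent with $B$ that realize its $m$ flips. Write $Z\to Z'$ if a witness of $Z$ agrees with an element of $Z'$.

Stars sharing a point are joined by an arrow, whichever labels they give it. Hence $m$ stars with no arrows between them would form an $m$-grid, with $y$ given by their flipped labels.

It follows that two independent draws from any distribution over stars satisfy $\Pr(Z\to Z')\ge m^{-2}$. A random witness of $Z$ then agrees with a random element of $Z'$ with probability at least $m^{-4}$.

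By the minimax theorem, for any finite family of such stars, some $w\in\mathcal W_B$ has average at least $m^{-4}$ on each of them. By compactness, one $w_B$ works for all. Since subsets of stars are stars, the lemma follows. ∎

**Proof of Theorem 4, (2) ⇒ (3).** The endorsements of a source are determined by $O(\log n)$ examples and include no wrong label on its training sample. By the compression bound (Littlestone and Warmuth, 1986), it makes $O(\log^2n)$ reports in expectation.

If $z$ is unpopular, then $w_{B_{k,i}}(z)<\alpha$ for more than a third of the pairs $(k,i)$. By Lemma 10 and double counting, a star over all the $B_{k,i}$ has at most $3m$ unpopular elements.

The reports that are not forced by the other reports and the $B_{k,i}$ form such a star. Where the true label is unpopular, reports have intensity at least $\frac{2p}3\mu$. Mecke's formula gives
$$\tfrac{2p}3\ \mathbb E\,\mu(\text{unforced, with unpopular true label})\le3m.\qquad∎$$

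The implication (3) ⇒ (1) follows from Appendix C, and (1) ⇒ (2) from Lemma 11 with $k=1$. Together these prove Theorem 4, and the upper bound of Theorem 2 for $s=1$.

## C Lower bound

All sources are identical here.

**The case $s=1$.** Since $|\mathcal H|\ge3$, two hypotheses agree at some $x_0$ and differ at some $x_1$. Put mass $1/(2np)$ on $x_1$ and the rest on $x_0$. With probability at least $1/2$, no source sees $x_1$. So every protocol, of any size, has loss at least $1/(8np)$ for one of the two hypotheses.

**The case $s\ge2$.** Let $r=s-2$, so that $\mathcal H$ is not $r$-transparent. Set $\omega=p^{-1/s}/10$ and $T=10p+r$. There is $\delta>0$ such that, for every $N$, every $(r,N,\delta)$-detector fails on some star of size $T$.

Take protocols of size $b=o(n)$, and let $N=\lceil3n/\omega\rceil$. We build a detector from the encoder. Let $S$ be a multiset of $N$ examples, and $A'$ a multiset of at most $r$ examples. Let $M(S,A')$ be the law of the message when the sample consists of $A'$ and independent $\mathrm{Poisson}(\omega)$ numbers of copies of the entries of $S$.

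This message takes at most $2^{b+1}\sum_{i\le b}\binom{N+r}i=e^{o(n)}$ values. By Lemma 9, only $o(n)$ entries $z$ of $S$ satisfy
$$\mathrm{TV}\big(M(S,A'),M(S-z,A')\big)>\frac1{100p}.$$
Let $\varphi(S,A)$ collect these entries over all such $A'$ supported in $A$. For large $n$, this is an $(r,N,\delta)$-detector. Fix a pair $(B,Z)$ that it does not catch.

Consider the following intensities. Each is realizable and has total mass between $2n$ and $4n$.

- $\mu_*$ gives mass $\omega$ to each entry of $B$, and $\omega/T$ to each element of $Z$.
- For $z\in Z$, $\mu_z$ is obtained from $\mu_*$ by deleting $z$ and giving mass $\omega$ to $\bar z$.

Deleting $z$ changes the joint law of the messages by at most $p\omega/T\le0.01$ in total variation.

Next consider adding $\bar z$. For one source, condition on its multiset $A'$ of examples from $Z\setminus\{z\}$. If $|A'|\le r$, its message law changes by at most $1/(100p)$, because $(B,Z)$ is not caught. The event $|A'|>r$ has probability at most $\omega^{r+1}$, and the law then changes by at most $\omega$. Over all sources, the change is at most $0.01+p\omega^s\le0.02$.

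Thus, for every $z\in Z$,
$$\Pr_{\mu_*}(h\text{ disagrees with }z)+\Pr_{\mu_z}(h\text{ agrees with }z)\ge0.97.$$
Multiply by $\omega$ and average over $z$. For one of the intensities, the expected measure of the error set is at least $0.48\,\omega$. Hence $4n\,\epsilon_1(\Pi_n)\ge0.48\,\omega-o(1)$, which proves the lower bound of Theorem 2. ∎

## D Bounds on the index

**Lemma 11.** *Let $k\ge1$. Suppose that every box $[U]\times[V]$ can be identified with a subset of $\mathcal X$, with a labeling $y$, so that the following holds. For every integer polynomial $\theta$ of degree less than $k$ whose graph over $[U]$ lies in the box, and every point $v$ of that graph, some hypothesis differs from $y$ on the box exactly at the graph minus $v$. Then $s(\mathcal H)\ge k+1$.*

For $k=1$, the assumption says that $\mathcal H$ has arbitrarily large grids.

*Proof.* The assumption for $k$ implies it for smaller values, so it suffices to rule out $(k-1)$-transparency. Given $T$, take $U=T+1$ and $V=kU^kW$. Draw the coefficients of $\theta$ uniformly from $[W]$. Let $Z$ be the first $T$ points of its graph, labeled opposite to $y$. Let $B$ consist of $N-1$ independent uniform points of the box, labeled by $y$. For large $W$, $B$ misses the graph with probability above $1/2$, and $Z$ is then a star over $B$.

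The graph points in any $k$ columns determine $\theta$. Their law therefore has density at most $\Lambda=(UV/W)^k$ relative to $k$ independent uniform points. Note that $\Lambda$ depends only on $T$ and $k$.

For independent uniform points, exchangeability gives $\Pr(\bar z\in\varphi(B+\bar z,A))\le\delta$. So $(B,Z)$ is caught with probability at most $T^k\Lambda\delta$. For small $\delta$ this is below $1/2$, whatever $N$ is. ∎

**Proof of Proposition 3.**

*A general detector.* Fix $r$, $T>r$ and a learner that returns a consistent hypothesis in $\mathcal H$. If $S\cup A$ is not realizable, flag nothing. Otherwise, flag $z\in S$ if the following holds for some $A'\subseteq A$: when run on $A'$ and $m$ random entries of $S-z$, the learner mislabels $z$ with probability at least $1/(T+1)$.

By the $\epsilon$-net theorem and Markov's inequality, the flagged fraction tends to $0$ as $m\to\infty$ and $N/m^2\to\infty$. Suppose a star $Z$ of size $T$ is not caught. A union bound then shows:

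(∗) For each $A'\subseteq Z$ with $|A'|\le r$, some hypothesis agrees with $Z$ exactly on $A'$.

*Part 1.* Take $r=d-1$ and $T=d+1$. Property (∗) and the star property would shatter $d+1$ points. Hence $s\le d$.

On $\mathbb Z^2$, consider the graphs of integer polynomials of degree less than $k$, with one point removed. A shattered set lies on one graph. It has at most $k+1$ points, since $k$ positive points leave at most one negative point on that graph. With Lemma 11, this class has index $k+1$. Classes with $d=1$ have index $1$.

*Part 2.* Represent $z=(x,y)$ by $v_z=(2y-1)(x,1)\in\mathbb R^{\ell+1}$. On finite sets, we may take halfspaces to be vectors $w$ with all $\langle w,v_z\rangle\ne0$.

Let $T=\ell+2$ and $r=\lfloor\ell/2\rfloor+1$. There is a nontrivial relation $\sum_{z\in Z}c_zv_z=0$. After a change of sign, at most $r$ coefficients are positive. Property (∗) for that set would give $\sum_zc_z\langle w,v_z\rangle>0$, a contradiction. This proves the upper bound.

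For the lower bound, let $k=\lfloor(\ell+1)/3\rfloor$ and apply Lemma 11. If $k\ge2$, the graph of $\theta$ minus its point in column $t_0$ is cut out of the box by
$$U^2(u-\theta(t))^2<(t-t_0)^2.$$
This is a halfspace in the $3k-1$ features $u^2$, $ut^i$ for $0\le i<k$, and $t^i$ for $1\le i\le2k-2$.

If $k=1$, place point $t$ of row $i$ at $(i+\varepsilon t,\ i^2+2i\varepsilon t-\varepsilon^2t^2)$, for a small rational $\varepsilon$. Each row lies on a concave parabola. The tangent at one of its points has the rest of that row strictly below it, and all other rows strictly above it.

*Part 3.* We show $1$-transparency with $T=2$. Given $S$ and $A=\{a\}$, flag two kinds of entries.

- Flag $z$ if the maximum-margin vector for $S-z$ does not classify $z$ strictly correctly. There are at most three such entries, since three constraints determine the maximum-margin vector for $S$.
- Flag the irredundant constraints of the open planar cone $\{w\perp v_a:\langle w,v_z\rangle>0\ \forall z\in S\}$, if it is nonempty. There are at most two.

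Suppose a star $\{a,z\}$ over $B$ escapes the first rule. The maximum-margin vector for $B$ then agrees with $\bar a$ and $\bar z$. So all four labelings of the two points are realizable together with $B$. By convexity, the plane $v_a^\perp$ contains a vector satisfying $B+\bar z$ and a vector satisfying $B+z$. The second rule therefore flags $\bar z$. ∎

## E Proof of the amplification theorem

Constants may depend on $d,s,p_0$, but not on $n$ or $p$. The hypothesis provides protocols $\Pi$ with the following property for large $n$. If $\nu$ has total mass in $[4n,5n]$, then running $\Pi$ with the thinned encoder on $\mathrm{Poi}(\nu)$ samples gives
$$\mathbb E\,\nu(h\ne f)\le\kappa:=\omega_0/16.\tag{1}$$
The choice of $\omega_0$ ensures
$$p_0\Pr(\mathrm{Poisson}(2\omega_0)>s)\le p_0\Big(\frac{2e\omega_0}{s+1}\Big)^{s+1}<\frac1{50}.\tag{2}$$

Let $\eta=p^{-p_0-3}$. Choose $K$ so that $(3/4)^K\le\eta$ and, for $W\sim\mathrm{Bin}(K,\pi)$ and every $\pi$,
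$$\Pr(W\ge1,\ |W/K-\pi|\ge\gamma)\le\eta\pi.\tag{3}$$
This is possible by Hoeffding's inequality, since the left side is at most $K\pi\Pr(|1+\mathrm{Bin}(K-1,\pi)-K\pi|\ge\gamma K)$. For large $p$, we have $1/p\le\omega\le1$, and at least $p/2$ sources remain for step 3.

Let $q(x)$ be the probability that $x$ is reported from the sample $S+x$. Define
$$\tau=\gamma\Big(\frac{\omega}{s+2/\gamma}\Big)^{s-1},\qquad\Gamma=\{q\ge\tau\}.$$
We will show that $R$ covers almost all errors of $h_0$, yet lies almost entirely in $\Gamma$, where the learner receives enough examples.

### E.1 The initial vote

Let $\pi_0(x)\le q(x)$ be the error probability of a source predictor, so that $\sum_x\mu(x)\pi_0(x)=O(1)$. Denote the initial sets by $R_0$ and $E_0$. By Markov's inequality, both have expected measure $O(1)$.

Put $u_*=\mu(E_0\cap\{\pi_0<1-3\gamma\})$. By (3),
$$\mathbb E\,u_*=O(\eta),\qquad\mathbb E\,\mu\big((R_0\cup E_0)\setminus\Gamma\big)=O(\eta).\tag{4}$$

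### E.2 Simulating a tilted distribution

Condition on everything before a round, and let $u=\mu(E)$. Call the round *regular* if $u\ge\max(\omega,u_*/\gamma)$. In that case, put $P=\mu|_E/u$ and $\nu=\mu+\omega_0P$. Then $\mathbb E_P\,\pi_0\ge1-4\gamma$.

Fix $j\le s$, and let $Y_j\ge Y_j'$ count all ordered $j$-tuples of distinct entries in $E$. Then
$$\mathbb EY_j=u^j,\qquad \mathbb EY_j'\ge(1-4s\gamma)u^j,\qquad \mathbb EY_j^2=O(u^{2j}\omega^{-s}).$$
Since $L\omega^s=K$ is large, the sum over a block of $L$ sources satisfies
$$\mathbb E\Big|\frac{\sum Y_j'}{Lu^j}-1\Big|\le5s\gamma.\tag{5}$$

Let $\psi$ be a $[0,1]$-valued function of the message. Replace the selection weights $Y_j'/\sum Y_j'$ first by $Y_j'/(Lu^j)$, and then by $Y_j/(Lu^j)$. This shows that the mean of $\psi$ at the selected source is within $9s\gamma$ of $\mathbb E[Y_j\psi]/u^j$. By Mecke's formula, the latter is the mean of $\psi$ when $j$ independent points from $P$ are added to $S$.

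With (2), the inputs of a run are thus within total variation $1/25$ of the inputs generated by $\mathrm{Poi}(\nu)$ samples.

Let $\pi(x)$ be the error probability of a run, and $\pi_\nu(x)$ that of $\Pi$ under $\nu$. In every round, regular or not, the law of a selected message is at most $L$ times its law under $\mu$. So (1) gives
$$\textstyle\sum_x\mu(x)\pi(x)\le p^{p_0}\kappa.\tag{6}$$

In a regular round, let $Q=\{\pi_\nu\ge1/8\}$. Outside $Q$ we have $\pi\le1/4$. Hence (1), (3) and (6) give
$$\mu(Q)\le8\kappa,\qquad P(Q)\le\tfrac12,\qquad\mathbb E\,\mu(\{\hat h\ne f\}\setminus Q)\le\kappa/p^3.\tag{7}$$

### E.3 Persistent errors are reported

**Claim.** *In a regular round, $\mu(Q\setminus\Gamma)\le\omega$.*

*Proof.* Suppose that $F=Q\setminus\Gamma$ has measure $u'>\omega$. Let $P'=\mu|_F/u'$ and $\nu'=\nu+\omega_0P'$. The expected $P'$-loss of $\Pi$ is at least $1/8$ under $\nu$. By (1), it is at most $1/16$ under $\nu'$. The two joint message laws therefore differ by at least $1/16$.

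Under $\nu'$, a sample consists of $S\sim\mathrm{Poi}(\mu)$ and a $\mathrm{Poisson}(2\omega_0)$ number of extra points from $P$ and $P'$. When there are at most $s$ extra points, delete those from $P'$ one at a time. Deleting $x$ changes the message law by at most $\gamma$ plus the probability that $x$ is influential in $S^++x$, where $S^+$ is the sample that remains.

Suppose $S^+$ has $j$ extra points from $P$ and $j'$ from $P'$, so that $j+j'\le s-1$. By Mecke's formula, its density relative to $\mathrm{Poi}(\mu)$ is at most
$$(|S^+\cap E|/u)^j\,(|S^+\cap F|/u')^{j'}.$$
By Markov's inequality, except with probability $\gamma$, the two counts are at most $s+2u/\gamma$ and $s+2u'/\gamma$. The density is then at most $\gamma/\tau$. Since $q(x)<\tau$ on $F$, the point $x$ is influential with probability at most $2\gamma$.

With (2), the joint laws differ by at most $1/50+3s\gamma p_0<1/16$, a contradiction. ∎

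### E.4 Summing the errors

*Irregular rounds.* A round with $u<\omega$ is executed with probability at most $e^{-L\omega/3}\le\eta$. By (4), $\Pr(u_*>\gamma\omega)=O(\eta p)$. By (6), an executed round always has $\mathbb E\,\mu(\hat h\ne f)\le2p^{p_0}\kappa$. So irregular executions contribute $O(p^{-2})$ per round.

*The set $R$.* Each point added to $R$ lies in $E_0$ or is an error of some $\hat h$. By (4), (7) and the claim, the final set satisfies
$$\mathbb E\,\mu(R)=O(K),\qquad\mathbb E\,\mu(R\setminus\Gamma)=O(K\omega).$$

*Errors outside $R$.* If $u\ge\max(4\omega,u_*/\gamma)$, then (5) shows that the round is executed with probability at least $1/2$. The new $E$ is then contained in $E\cap\{\hat h\ne f\}$. By (4) and (7), the successive measures satisfy
$$\mathbb E\,u_{t+1}\le\tfrac34\,\mathbb E\,u_t+O(\omega).$$
After $K$ rounds, the errors outside $R$ have expected measure $O(\omega)$.

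*Errors in $R\cap\Gamma$.* Condition on $R$, and let $J=\lceil2\mu(R)+\log(2/\tau)\rceil$. Then $\Pr(|S\cap R|\ge J)\le\tau/2$. Let $\sigma(x)$ be the probability that a source contributes $x$ in step 3. Mecke's formula gives $\sigma(x)\ge\mu(x)\tau/(2J)$ on $R\cap\Gamma$.

The contributions are i.i.d., so Lemma 8 gives $\mathbb E\,\sigma(g\ne f)=O(1/p)$. Averaging over $R$, these errors have expected measure $O(K/(p\tau))=O(\omega)$.

Altogether, $\mathbb E\,\mu(h\ne f)=O(K\omega)=O(p^{-1/s}\log^4p)$.

*Size.* If $\Pi$ has size $b$, Lemma 9 bounds the number of influential entries by $O(b\log n)$ whenever $|S|\le8n$. The expected number of mistakes is $O(1)$. The new protocol therefore stays within the budget $\beta(n)(\log n)^{O(1)}$. ∎
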